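# The Number of Unsafe Queries in Safe Active Learning for Multi-Output Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe active learning for multi-output Gaussian processes (Li, Rakitsch and Zimmer, 2022) maximizes the predictive variance over inputs whose probability of being unsafe is at most $\delta$. In expectation, at most $\delta n$ of its first $n$ queries are unsafe. We determine how far this bound can be improved. We assume one output per query, exact maximization over a continuous domain, fixed hyperparameters and a correctly specified, sufficiently smooth safety prior. Call a run *regular* if the safe region has a nondegenerate boundary inside the domain and the algorithm retains a ball in each component of that region.

For a Matérn main model of smoothness $\nu>1$ in dimension $D$, let $\kappa=1-1/(2\nu+D)$. On almost every regular run, the number of unsafe queries is $O(n^\kappa)$ but not $o(n^\kappa)$. We show that regular runs have positive probability for standard safety priors with enough initial data. In that case the expected number is at least of order $n^\kappa$, and for squared exponential main models it is not $O(n^{1-\varepsilon})$ for any $\varepsilon>0$. The main tool is an identity for the Fisher information of the posterior under translation.

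## 1 Introduction

Active learning (AL) chooses measurements one at a time so that a model becomes accurate with few data. When a measurement can damage the system, the choice is restricted to inputs that a second model considers safe. Li et al. (2022) developed such a scheme for multi-output Gaussian processes (MOGPs). It queries the input and output of largest predictive variance, provided that a separate Gaussian process (GP) assigns the input a risk below $\delta$. They prove that the average predictive variance converges to zero. They assess safety empirically: with $\delta=0.05$, roughly 96% to 99% of their method's queries are safe.

The constraint bounds the expected number of unsafe queries by $\delta n$. One might expect far fewer. As data accumulate, the risk becomes negligible outside a thin layer at the edge of the estimated safe set. This layer is much thinner than the length scale that the main model resolves, so an accurate design need not visit it at all. Whether the greedy rule visits it cannot be read off a convergence rate.

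We prove that the rule places a large number of queries *exactly* on the edge, where the risk equals $\delta$. In the setting of section 3, our contributions are:

- We give an exact update formula for a measure of nonstationarity of the posterior. Up to a second-order term, a query at an interior maximum of the variance cannot increase it.
- For Matérn main models with $\nu>1$, we show that the exponent of the number of unsafe queries on regular runs is exactly $\kappa=1-1/(2\nu+D)$. We also find the order of the cumulative risk when $\delta$ decreases at a subexponential rate specified below.
- For squared exponential main models, we show that $\delta n$ cannot be improved by any power of $n$, provided regular runs have positive probability.

Section 2 reviews earlier work, and section 3 specifies the models and the algorithm. Section 4 states the results and explains the arguments, and section 5 concludes. Full proofs are in the supplementary material.

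## 2 Related Work

Safe AL with a chance constraint was studied by Schreiter et al. (2015) and Zimmer et al. (2018). Both control failures by a union bound over the queries. In safe Bayesian optimization, Sui et al. (2015) use confidence intervals that widen over time, and Fiedler et al. (2024) show empirically that constant widths lead to violations. We know of no earlier sublinear upper bound, or polynomial lower bound, on the number of unsafe queries of maximum-variance sampling at a fixed risk level.

Variance and entropy criteria have long been observed to favour the boundary (MacKay, 1992; Krause et al., 2008). Bånkestad et al. (2026) relate this bias to inflated boundary variance. In polynomial regression on an interval, D-optimal designs have atoms at the endpoints (Guest, 1958; Hoel, 1958). Our problem requires counting such atoms for a greedy design, in any dimension, while the boundary moves with the data.

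We use the information gain bounds of Srinivas et al. (2012) and Janz et al. (2026). Our argument that the estimated safe set fills the safe region is related to the reachability analysis of Sui et al. (2015). The formula for the Fisher information of a Gaussian covariance family is classical, and lemma 6 is a form of a standard length estimate for positive matrices (Bhatia, 2007, chapter 6). To our knowledge, lemma 1 and its application are new.

## 3 Methods

### 3.1 GP Regression

Let $\mathcal X\subset\mathbb R^D$ be compact and convex with nonempty interior.

**Main model.** We use the linear model of coregionalization $f=Wg$. The matrix $W\in\mathbb R^{P\times L}$ has no zero column, and the $g_l$ are independent centred GPs on $\mathbb R^D$ with kernels $k_l$. We consider two cases, with arbitrary lengthscales.

- **(M)** Each $k_l$ is Matérn or squared exponential, at least one is Matérn, and the smallest Matérn smoothness is $\nu>1$.
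- **(SE)** Each $k_l$ is squared exponential.

Observing $(x,p)$ returns $f_p(x)$ with independent Gaussian noise of variance $\sigma_p^2>0$. There is a fixed finite initial design. Let $\mathcal F_n$ be generated by the initial data and the first $n$ queries, and let $\Sigma_n(x,p)$ be the posterior variance of $f_p(x)$.

**Safety model.** An input $x$ is unsafe if $h(x)<0$. The function $h$ is drawn from a known GP prior, independently of $f$. It has positive variance and $C^1$ sample paths, and for some $\alpha\in(0,1]$,

$$\operatorname{var}\big(\partial_jh(x)-\partial_jh(x')\big)\le C|x-x'|^{2\alpha},\qquad j=1,\dots,D.$$

Squared exponential priors and Matérn priors of smoothness above 1 qualify. Under (M) we decrease $\alpha$, if necessary, so that $\alpha\le\nu-1$.

Every observation at $x$, including the initial ones, also returns $h(x)$ with independent Gaussian noise of fixed positive variance. We write $\mu_n$ and $s_n$ for the posterior mean and standard deviation of $h$. The *risk* is $\rho_n(x)=\Pr(h(x)<0\mid\mathcal F_n)=\Phi(-\mu_n(x)/s_n(x))$.

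### 3.2 Safe AL

**Acquisition.** Let $\delta_k\in(0,1/2]$ be nonincreasing with $\log(1/\delta_k)=k^{o(1)}$, and put $\beta_k=\Phi^{-1}(1-\delta_k)$. The $k$-th query is

$$(x_k,p_k)\in\operatorname*{argmax}_{x\in S_k,\ p\le P}\Sigma_{k-1}(x,p),\qquad S_k=\{\rho_{k-1}\le\delta_k\}=\{\mu_{k-1}\ge\beta_ks_{k-1}\}\subset\mathcal X. \tag{1}$$

Ties are broken by any measurable rule, and the run stops if $S_k$ is empty.

For $\delta_k\equiv\delta$, this is the partially observed rule of Li et al. (2022). As in their theory, the domain is continuous and the hyperparameters are fixed. We use a non-strict constraint so that the maximum is attained.

**Counts.** Query $k$ is *active* if $\rho_{k-1}(x_k)=\delta_k$. Define

$$U_n=\#\{k\le n:h(x_k)<0\},\quad A_n=\#\{k\le n:k\text{ active}\},\quad R_n=\sum_{k\le n}\rho_{k-1}(x_k).$$

Then $\mathbb EU_n=\mathbb ER_n$. For constant $\delta$ this gives

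$$\delta\,\mathbb EA_n\le\mathbb EU_n\le\delta n. \tag{2}$$

**Regular runs.** Let $\Omega=\{h>0\}$. A run is *regular* if it never stops and the following hold.

- **(R1)** $\Omega\neq\emptyset$, $h<0$ on $\partial\mathcal X$, and $\nabla h\ne0$ on $\{h=0\}$.
- **(R2)** Each component of $\Omega$ contains a ball that lies in $S_k$ for all large $k$.

Lemma 5 gives conditions under which such runs have positive probability.

## 4 Asymptotic Safety Analysis

### 4.1 Nonstationarity Bound

Let $\mathcal H$ be the direct sum of the reproducing kernel Hilbert spaces of the $k_l$ on $\mathbb R^D$. The features $\phi_p(x)=\sigma_p^{-1}(W_{pl}k_l(\cdot,x))_l\in\mathcal H$ are continuously differentiable in $x$. Fix a unit vector $e$, give the initial observations indices $i\le0$, and set

$$V_n(t)=I+\sum_{i\le n}\phi_{p_i}(x_i+te)\otimes\phi_{p_i}(x_i+te),\qquad V_n=V_n(0),\qquad \dot V_n=V_n'(0).$$

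Thus $V_n(t)$ is the posterior precision after translating the design, and $\Sigma_n(x,p)=\sigma_p^2\|V_n^{-1/2}\phi_p(x)\|^2$. We measure nonstationarity by

$$\Psi_n=\tfrac12\big\|V_n^{-1/2}\dot V_nV_n^{-1/2}\big\|_{\mathrm{HS}}^2 .$$

This is the Fisher information of the centred posterior with respect to translation. It is finite because $\dot V_n$ has finite rank.

The normalized variances of the queried value and of its derivative are

$$v_k=\|V_{k-1}^{-1/2}\phi_{p_k}(x_k)\|^2,\qquad w_k=\|V_{k-1}^{-1/2}\partial_e\phi_{p_k}(x_k)\|^2.$$

**Lemma 1.** *Assume (M) or (SE). Every query satisfies $\Psi_k-\Psi_{k-1}\le w_k$. If $x_k$ is a local maximum of $\Sigma_{k-1}(\cdot,p_k)$ in $\mathbb R^D$, then*

$$\Psi_k-\Psi_{k-1}\le v_kw_k.$$

An inactive query in the interior of $\mathcal X$ lies in the interior of $S_k$, so the second bound applies to it. Since $v_k\to0$, such queries contribute little to $\Psi_n$.

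### 4.2 Number of Unsafe Queries

Let $\kappa=1-1/(2\nu+D)$.

**Theorem 2.** *Assume (M) and $\delta_k\equiv\delta$. On almost every regular run,*

$$0<\liminf_n\frac{A_n}{n^\kappa}\le\limsup_n\frac{A_n}{n^\kappa}<\infty,\qquad 0<\limsup_n\frac{U_n}{n^\kappa}<\infty .$$

*If regular runs have positive probability, then $\liminf_n\mathbb EU_n/n^\kappa>0$.*

The exponent does not depend on the safety kernel, and it increases with the smoothness of the main model. For the Matérn-5/2 kernel used by Li et al., it equals $5/6$, $6/7$ and $18/19$ in dimensions 1, 2 and 14.

The argument runs as follows. After $n$ queries, the model resolves lengths $r\asymp n^{-1/(2\nu+D)}$ inside $\Omega$ and has few data outside. Translating the design by a multiple of $r$ therefore changes the precision substantially in order $r^{1-D}$ directions. This forces $\Psi_n\gtrsim r^{-D-1}$. By lemma 1, the growth must come from active queries, each of which contributes $O(r^{2\nu-2})$. Hence there are at least of order $r^{1-D-2\nu}\asymp n^\kappa$ of them. Section D gives the proof.

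The same count describes decreasing risk levels.

**Theorem 3.** *Assume (M), with $(\delta_k)$ as in section 3.2. On almost every regular run, with constants depending on the run,*

$$R_n\asymp\sum_{k\le n}\delta_k\,k^{-1/(2\nu+D)}.$$

*If this series converges, almost every regular run makes finitely many unsafe queries. If it diverges and regular runs have positive probability, then $\mathbb EU_n\to\infty$.*

For $\delta_k=\delta k^{-b}$, the cumulative risk of a regular run is therefore finite exactly when $b>\kappa$. The union bound requires $b>1$.

### 4.3 Extension to Squared Exponential Kernels

**Theorem 4.** *Assume (SE) and $\delta_k\equiv\delta$. If regular runs have positive probability, then*

$$\limsup_n\frac{\log\mathbb EU_n}{\log n}=1 .$$

### 4.4 Existence of Regular Runs

**Lemma 5.** *Assume (M), or assume (SE) and $\delta_k\equiv\delta$. Let the safety prior have constant mean and either a squared exponential kernel or a Matérn kernel of smoothness above 1. Let $Q$ be a closed ball in the interior of $\mathcal X$. There is an $\epsilon>0$ such that regular runs have positive probability whenever the initial design gives $s_0\le\epsilon$ on $Q$.*

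Any sufficiently dense initial design in $Q$ meets this condition.

## 5 Conclusion

Maximum-variance sampling uses its full risk allowance on many queries. On regular runs with a Matérn main model, the linear bound on unsafe queries improves to $n^{1-1/(2\nu+D)}$ and no further. For squared exponential models in which regular runs occur, no power of $n$ can be saved in expectation.

The exact order in the squared exponential case remains open. Our analysis also does not cover finite pools, learned hyperparameters or the determinant rule for fully observed outputs.

---

# Supplementary Material

## Overview

Section A states the auxiliary lemmas and section B proves them. Sections C to G prove the results of section 4 in order.

We write $B(z,r)$ for a closed ball. Posterior variances depend only on the design, so we treat the design as fixed when bounding them. In (3) and in lemmas 7 and 8, constants depend on neither the run nor the initial design. In lemma 9 and sections D to F they may depend on both.

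## A Additional Lemmas

### A.1 Information gain

Let $K$ be the Gram matrix of $m$ points in a fixed cube, and fix $\lambda>0$. We use two known bounds.

- For the Matérn-$\nu$ kernel, $\log\det(I+\lambda K)\le Cm^{D/(2\nu+D)}$ (Janz et al., 2026, corollary 7).
- For the squared exponential kernel, $\log\det(I+\lambda K)\le C\log^{D+1}(m+2)$ (Srinivas et al., 2012, theorem 5; see also Janz et al., 2026, table 1).

Under (M), each $f_p$ has spectral density at most $C(1+|\omega|)^{-2\nu-D}$. Its Gram matrices are therefore dominated by a multiple of the Matérn-$\nu$ ones. Under (SE), they are dominated by a multiple of those of a single squared exponential kernel.

Take any set $\mathcal K$ of $m$ queries and split it by output. Deleting observations increases variances, and $v_k\le C\log(1+v_k)$ because $v_k$ is bounded. The chain rule for the determinant gives

$$\sum_{k\in\mathcal K}v_k\le\begin{cases}Cm^{D/(2\nu+D)}&\text{under (M)},\\ C\log^{D+1}(m+2)&\text{under (SE)}.\end{cases}\tag{3}$$

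### A.2 Translation and confidence bounds

**Lemma 6.** *Let $t>0$. If $\langle u,V_n(t)u\rangle\ge2\langle u,V_nu\rangle$ on an $m$-dimensional subspace of $\mathcal H$, then $\Psi_n\ge m(\log2)^2/(2t^2)$.*

Set $\theta=(1+\alpha/2)/(1+\alpha)<1$ and

$$Z=\sup_{n\ge0,\ x\in\mathcal X}\frac{|\mu_n(x)-h(x)|}{s_n(x)^\theta}.$$

**Lemma 7.** *We have $\mathbb EZ\le C$. On almost every run that does not stop, $\liminf_kh(x_k)\ge0$.*

In particular, a regular run almost surely makes only finitely many queries on $\partial\mathcal X$. Lemma 1 then gives

$$\Psi_n\le C+\sum_{k\le n}v_kw_k+\sum_{k\le n,\ k\text{ active}}w_k. \tag{4}$$

### A.3 Resolved sets

Assume (M). Choose $l_0$ such that $k_{l_0}$ is Matérn-$\nu$, and $p_0$ such that $W_{p_0l_0}\ne0$. Fix a smooth $\chi:\mathbb R^D\to[0,1]$ supported in $B(0,1/(4D))$ with $\chi(0)=1$. For $0<r\le1$, let $u_z\in\mathcal H$ have $l_0$-th component $\chi((\cdot-z)/r)$ and all other components zero.

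There is a constant $C_0$ such that, for $r$-separated points $z_j$,

$$\Big\|\sum_jc_ju_{z_j}\Big\|^2\le C_0r^{-2\nu}\sum_jc_j^2. \tag{5}$$

Indeed, the supports are disjoint, so the squared Sobolev norm of integer order $q$ is at most $C_qr^{D-2q}\sum_jc_j^2$. Hölder's inequality in the Fourier domain extends this to the order $\nu+D/2$, whose norm is equivalent to the Matérn norm.

Put $\eta=W_{p_0l_0}^2/(5C_0)$. A set is *$r$-resolved at time $n$* if $\Sigma_n(x,p)\le\eta r^{2\nu}$ for all its points $x$ and all $p$. It then stays $r$-resolved at later times. Define

$$\mathcal E_n(z)=\sum_{i\le n}\langle u_z,\phi_{p_i}(x_i)\rangle^2 .$$

**Lemma 8.** *Assume (M) and let $0<r\le1$.*

*(a) There are at most $Cr^{-2\nu-D}$ queries $k$ for which $S_k$ is not $r$-resolved at time $k-1$.*

*(b) If $z$ is $r$-resolved at time $n$, then $\mathcal E_n(z)\ge4C_0r^{-2\nu}$, and $B(z,r/(4D))$ contains at least $cr^{-2\nu}$ observations.*

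*(c) If $B(z,r)$ is $r$-resolved at time $n$, then for all $K\ge1$, $x\in B(z,Kr)$ and $p$,*

$$\|V_n^{-1/2}\phi_p(x)\|\le C_Kr^\nu,\qquad\|V_n^{-1/2}\nabla\phi_p(x)\|\le C_Kr^{\nu-1}.$$

*(d) If $B(z,r)\subset\mathcal X$ is $r$-resolved at time $n$, then $s_n(x)\le C(r+|x-z|)^{1+\alpha}$ on $\mathcal X$.*

Define $r_n=C_1n^{-1/(2\nu+D)}$, with $C_1$ so large that the bound in (a) is at most $n/4$ for $r=r_n$.

### A.4 Tracking the safe region

Under (R1), $\partial\Omega=\{h=0\}$ is a compact $C^1$ hypersurface in the interior of $\mathcal X$, and $\Omega$ has finitely many components. Flowing along a smooth vector field transverse to $\partial\Omega$ gives the following standard facts for small $t>0$.

- **(G1)** Each component of $\Omega$ contains exactly one component of $\{h>t\}$.
- **(G2)** We have $|h(x)|\asymp\operatorname{dist}(x,\partial\Omega)$ on $\mathcal X$, and every point of $\overline\Omega$ is within $Ct$ of $\{h>t\}$.
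- **(G3)** For fixed $\epsilon\in(0,1]$, the set $\{|h|\le t\}$ is covered by $C_\epsilon t^{1-D}$ balls of radius $\epsilon t$ centred in it.

Put $\Omega_n=\{h>(1+\|\nabla h\|_\infty)r_n\}$.

**Lemma 9.** *Assume (M). On almost every regular run, the following hold for all large $n$.*

*(a) For each $z\in\Omega_n$, the ball $B(z,r_n)$ is $r_n$-resolved at time $n-1$.*

*(b) $h(x_n)\ge-Cr_n^{1+\alpha/2}$ and $s_{n-1}(x_n)\le Cr_n^{1+\alpha}$.*

*(c) $cr_n^{2\nu}\le v_n\le Cr_n^{2\nu}$ and $w_n\le Cr_n^{2\nu-2}$.*

## B Proof of Additional Lemmas

### B.1 Proof of lemma 6

Translations act unitarily on $\mathcal H$. Hence $\Delta_\tau=V_n(\tau)^{-1/2}V_n'(\tau)V_n(\tau)^{-1/2}$ has Hilbert–Schmidt norm $\sqrt{2\Psi_n}$ for every $\tau$.

Let $J$ map $\mathbb R^m$ linearly onto the given subspace, and set $M_\tau=J^*V_n(\tau)J$. The operator $\Pi_\tau=V_n(\tau)^{1/2}JM_\tau^{-1}J^*V_n(\tau)^{1/2}$ is an orthogonal projection of rank $m$. Therefore

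$$\frac d{d\tau}\log\det M_\tau=\operatorname{tr}(\Pi_\tau\Delta_\tau)\le\sqrt{2m\Psi_n}.$$

Since $M_t\succeq2M_0$, integration gives $m\log2\le t\sqrt{2m\Psi_n}$. ∎

### B.2 Proof of lemma 7

Let $\Lambda=\|h\|_{C^1}+\sup_n\mathbb E[\|h\|_{C^1}\mid\mathcal F_n]$. By Fernique's theorem and Doob's inequality, $\mathbb E\Lambda\le C$. Each function $\mu_n-h$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz. Each $s_n$ is $C_2$-Lipschitz for a fixed $C_2$, because $|s_n(x)-s_n(x')|$ is at most the prior standard deviation of $h(x)-h(x')$.

For each $t\in\{1,\frac12,\frac14,\dots\}$ take a $t$-net of $\mathcal X$ with at most $Ct^{-D}$ points. For a net point $z$, let $\tau$ be the first $n$ with $s_n(z)\le(1+C_2)t$. Put $Y_{z,t}=\sup_{n\ge\tau}|\mu_n(z)-h(z)|$, with $Y_{z,t}=0$ if $\tau=\infty$.

Given $\mathcal F_\tau$, the variable $h(z)-\mu_\tau(z)$ is centred Gaussian with standard deviation at most $(1+C_2)t$. Its later conditional means are $\mu_n(z)-\mu_\tau(z)$. Doob's inequality therefore gives $\mathbb EY_{z,t}^q\le C_qt^q$ for $q>1$. Choosing $q(1-\theta)>D$, we get

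$$\mathbb E\sum_t\sum_z(Y_{z,t}/t^\theta)^q\le C.$$

If $t/2<s_n(x)\le t$, the nearest net point $z$ has $\tau\le n$, so $|\mu_n(x)-h(x)|\le Y_{z,t}+\Lambda t$. If $s_n(x)>1$, the error is at most $\Lambda$. Thus $Z\le2\Lambda+2\sup_{z,t}Y_{z,t}/t^\theta$, and $\mathbb EZ\le C$.

Next partition $\mathcal X$ into finitely many cells of diameter at most $\epsilon$. Once a cell contains $m$ observations, averaging them shows that $s_n^2\le C(\epsilon^2+1/m)$ on it. Hence $s_{k-1}(x_k)\to0$. Since $\mu_{k-1}(x_k)\ge0$,

$$h(x_k)\ge-Zs_{k-1}(x_k)^\theta\longrightarrow0. \tag{6}$$

∎

### B.3 Proof of lemma 8

**(a)** Each such query has $v_k\ge cr^{2\nu}$. For any $m$ of them, (3) gives $cmr^{2\nu}\le Cm^{D/(2\nu+D)}$, so $m\le Cr^{-2\nu-D}$.

**(b)** By Cauchy–Schwarz and (5),

$$W_{p_0l_0}^2\le\Sigma_n(z,p_0)\,\langle u_z,V_nu_z\rangle\le\eta r^{2\nu}\big(C_0r^{-2\nu}+\mathcal E_n(z)\big).$$

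This is the first claim. The terms of $\mathcal E_n(z)$ are bounded and vanish unless $x_i\in B(z,r/(4D))$, which gives the second.

**(c)** Fix an integer $q>\nu$. Let $\mathcal I$ be tensor Lagrange interpolation of degree $q$ on a regular grid in the cube inscribed in $B(z,r)$. On $B(z,Kr)$, its weights are bounded by $C_K$ and their gradients by $C_K/r$.

By Taylor's theorem, the interpolation error for $e^{i\omega\cdot x}$ on this ball is at most $C_K\min\{1,(r|\omega|)^{q+1}\}$. The gradient of the error is at most $C_K|\omega|\min\{1,(r|\omega|)^q\}$. Integrate the squares against the spectral bound $C|\omega|^{-2\nu-D}$. Since $1<\nu<q$, we obtain

$$\|\phi_p-\mathcal I\phi_p\|\le C_Kr^\nu,\qquad\|\nabla(\phi_p-\mathcal I\phi_p)\|\le C_Kr^{\nu-1}.$$

The claim follows because $\|V_n^{-1/2}\|\le1$ and $\|V_n^{-1/2}\phi_p\|\le Cr^\nu$ at the grid points.

**(d)** Let $z_0=z$ and $z_j=z+re_j$, where $e_1,\dots,e_D$ is the standard basis. By (b), each ball $B(z_j,r/(4D))$ contains at least $cr^{-2\nu}$ observations. Let $\bar x_j$ be the mean of their inputs and $\bar h_j$ the mean of their noisy safety values.

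The matrix with columns $(\bar x_j-\bar x_0)/r$ is within $1/2$ of the identity in operator norm. So $x=\sum_j\lambda_j\bar x_j$ with $\sum_j\lambda_j=1$ and $\sum_j|\lambda_j|\le C(1+|x-z|/r)$.

The predictor $\sum_j\lambda_j\bar h_j$ reproduces affine functions. The first-order Taylor remainder of $h$ about $z$ has standard deviation at most $C|y-z|^{1+\alpha}$ at a point $y$. The noise in each $\bar h_j$ has standard deviation at most $Cr^\nu$. Hence

$$s_n(x)\le C|x-z|^{1+\alpha}+C(1+|x-z|/r)(r^{1+\alpha}+r^\nu).$$

The claim follows from $\nu\ge1+\alpha$. ∎

### B.4 Proof of lemma 9

**(a)** Write $r=r_n$. By the choice of $r_n$, there is a $k\in(n/2,n]$ such that $S_k$ is $r$-resolved at time $k-1$. It suffices to show that

$$\mathcal G=\{z\in\Omega_n:B(z,r)\subset S_k\}$$

equals $\Omega_n$. The set $\mathcal G$ is closed in $\Omega_n$. By (R2) and (G1), it meets every component of $\Omega_n$ for large $n$. It remains to show that it is open.

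Let $z\in\mathcal G$. Lemma 8(d) gives $s_{k-1}\le Cr^{1+\alpha}$ on $B(z,2r)$. If $z'\in\Omega_n\cap B(z,r)$, then $h>r$ on $B(z',r)\subset B(z,2r)$. On $B(z',r)$ we therefore have

$$\mu_{k-1}-\beta_ks_{k-1}\ge r-CZr^{1+\alpha/2}-C\beta_nr^{1+\alpha}.$$

The right side is positive for large $n$, because $\beta_n\le n^{o(1)}$. Thus $z'\in\mathcal G$.

**(b)** Let $d=\operatorname{dist}(x_n,\Omega)$. Part (a), (G2) and lemma 8(d) give $s_{n-1}(x_n)\le C(r+d)^{1+\alpha}$. If $d>0$, then (G2) and (6) give

$$cd\le-h(x_n)\le C\big(r^{1+\alpha/2}+d^{1+\alpha/2}\big).$$

By lemma 7 and (G2), $d\to0$, so the last term can be absorbed on the left. Hence $d\le Cr^{1+\alpha/2}$, which proves both claims.

**(c)** We have shown that $x_n$ is within $Cr$ of $\Omega_n$. The upper bounds follow from (a) and lemma 8(c).

For the lower bound, take a ball $Q\subset S_n$ from (R2). Suppose $Q$ were $\epsilon r$-resolved at time $n-1$. Applying lemma 8(b) at $c(\epsilon r)^{-D}$ separated points would give at least $c(\epsilon r)^{-2\nu-D}$ observations. For a small fixed $\epsilon$ this exceeds $2n$, which is impossible for large $n$. So $S_n$ is not $\epsilon r$-resolved, and $v_n\ge cr^{2\nu}$. ∎

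## C Proof of Lemma 1

**Step 1: consequences of stationarity.** Write $V=V_{k-1}$ and $\Delta=V^{-1/2}\dot VV^{-1/2}$. Translating the design and the test point together does not change the variance. That is,

$$\big\langle\phi_p(x+te),V(t)^{-1}\phi_p(x+te)\big\rangle$$

does not depend on $t$. Put $a(x)=V^{-1/2}\phi_p(x)$ and $v(x)=\|a(x)\|^2$. Differentiating at $t=0$ gives

$$\partial_ev(x)=\langle a(x),\Delta a(x)\rangle\qquad\text{for all }x\in\mathbb R^D. \tag{7}$$

The right side is continuously differentiable in $x$. Now take $p=p_k$, $a=a(x_k)$ and $b=\partial_ea(x_k)$, so that $\|a\|^2=v_k>0$ and $\|b\|^2=w_k$. Equation (7) and its derivative give

$$2\langle a,b\rangle=\langle a,\Delta a\rangle,\qquad\partial_e^2v(x_k)=2\langle b,\Delta a\rangle. \tag{8}$$

**Step 2: the update.** We work in the finite-dimensional space spanned by $a$, $b$ and the range of $\Delta$. With $M=I+aa^\top$,

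$$\Psi_{k-1}=\tfrac12\operatorname{tr}\Delta^2,\qquad\Psi_k=\tfrac12\operatorname{tr}\Big[\big(M^{-1}(\Delta+ab^\top+ba^\top)\big)^2\Big].$$

By (8), the vector $y=b-\Delta a/2$ is orthogonal to $a$. Hence

$$G=\tfrac12\Delta+\frac{ya^\top-ay^\top}{\|a\|^2}$$

satisfies $G+G^\top=\Delta$ and $Ga=b$. It follows that $\Delta+ab^\top+ba^\top=GM+MG^\top$. Expanding the squares,

$$\Psi_{k-1}=\operatorname{tr}G^2+\operatorname{tr}(GG^\top),\qquad\Psi_k=\operatorname{tr}G^2+\operatorname{tr}(M^{-1}GMG^\top).$$

Now use $GMG^\top=GG^\top+bb^\top$, $M^{-1}=I-aa^\top/(1+v_k)$ and $G^\top a=\Delta a-b$. We obtain the identity

$$\Psi_k-\Psi_{k-1}=w_k-\frac{\|\Delta a-b\|^2+\langle a,b\rangle^2}{1+v_k}. \tag{9}$$

This proves the first bound.

**Step 3: local maxima.** At a local maximum, $\partial_e^2v(x_k)\le0$. By (8),

$$\|\Delta a-b\|^2=\|\Delta a\|^2-\partial_e^2v(x_k)+w_k\ge w_k.$$

So (9) is at most $w_k-w_k/(1+v_k)\le v_kw_k$. ∎

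## D Proof of Theorem 2

Steps 1 to 3 concern a fixed regular run on which lemmas 7 and 9 hold. They are valid for every schedule $(\delta_k)$ allowed in section 3.2. Note that $n^\kappa\asymp nr_n\asymp r_n^{1-D-2\nu}$.

### D.1 Step 1: upper bounds

Let $N_n=\#\{k\le n:h(x_k)\le r_k\}$. Take $n$ large and put $r=r_n$. By lemma 9(b), the queries counted by $N_{2n}-N_n$ lie in $\{|h|\le r\}$. Cover this set by $C_\epsilon r^{1-D}$ balls of radius $\epsilon r$, as in (G3).

These balls lie within $Cr$ of $\Omega_n$. By lemmas 9(a) and 8(c), the map $x\mapsto V_n^{-1/2}\phi_p(x)$ is $Cr^{\nu-1}$-Lipschitz on each, with $C$ independent of $\epsilon$.

Suppose one ball has received $m$ queries of output $p$ after time $n$. Using their average as a predictor bounds the posterior variance of $f_p$ on that ball by

$$C\epsilon^2r^{2\nu}+\sigma_p^2/m .$$

By lemma 9(c), every query in $(n,2n]$ has variance at least $cr^{2\nu}$. For a small fixed $\epsilon$, each ball therefore receives at most $Cr^{-2\nu}$ queries in this period. Thus $N_{2n}-N_n\le Cn^\kappa$, and summing over dyadic periods gives $N_n\le Cn^\kappa$.

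If $k$ is large and $h(x_k)>r_k$, lemmas 7 and 9(b) give $\mu_{k-1}(x_k)\ge r_k/2$. Hence

$$\rho_{k-1}(x_k)\le\exp(-cr_k^{-2\alpha})<\delta_k, \tag{10}$$

and the query is inactive. Consequently

$$U_n\le N_n\le Cn^\kappa,\qquad A_n\le N_n+C\le Cn^\kappa. \tag{11}$$

### D.2 Step 2: growth of $\Psi_n$

Let $x^*$ maximize $\langle x,e\rangle$ over $\overline\Omega$. Then $\nabla h(x^*)$ is a negative multiple of $e$, so $\partial_eh\le-c$ in a neighbourhood of $x^*$. Put $r=r_n$, and choose $m\ge cr^{1-D}$ points $y_j\in\partial\Omega$ that are $r$-separated and lie in a smaller neighbourhood. For $D=1$, take $x^*$ alone.

For a large constant $K$ and all large $n$, the points $z_j^\pm=y_j\pm Kre$ satisfy

$$z_j^-\in\Omega_n,\qquad B(z_j^+,r)\subset\{h<-r\}.$$

Lemmas 9(a) and 8(b) give $\mathcal E_n(z_j^-)\ge4C_0r^{-2\nu}$.

By lemma 9(b), a query in $\{h<-r\}$ has index at most $Cn^{1/(1+\alpha/2)}$. Such a query is unsafe, so by (11) there are only $o(n^\kappa)$ of them. The supports of the $u_{z_j^+}$ are disjoint, so

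$$\sum_j\mathcal E_n(z_j^+)=o(mr^{-2\nu}).$$

Thus at least $m/2$ indices satisfy $\mathcal E_n(z_j^+)\le C_0r^{-2\nu}$.

Let $u=\sum_jc_ju_{z_j^+}$, summing over these indices. By (5) and disjointness of the supports,

$$\langle u,V_nu\rangle\le2C_0r^{-2\nu}\sum_jc_j^2 .$$

Translation by $2Kre$ maps $z_j^-$ to $z_j^+$, so

$$\langle u,V_n(2Kr)u\rangle\ge\sum_jc_j^2\,\mathcal E_n(z_j^-)\ge4C_0r^{-2\nu}\sum_jc_j^2 .$$

Lemma 6 now gives

$$\Psi_n\ge cr_n^{-D-1}. \tag{12}$$

### D.3 Step 3: lower bound on $A_n$

Combining (4), (12) and lemma 9(c),

$$cr_n^{-D-1}\le C+C\sum_{k\le n}r_k^{4\nu-2}+C\sum_{k\le n,\ k\text{ active}}r_k^{2\nu-2}.$$

We have $\sum_{k\le n}r_k^{2\nu-1}\asymp r_n^{-D-1}$ and $r_k^{2\nu-1}\to0$. The first sum is therefore $o(r_n^{-D-1})$.

Apply (11) on dyadic periods to the second sum. Its terms with $k\le\epsilon n$ contribute at most $C\epsilon^{(D+1)/(2\nu+D)}r_n^{-D-1}$. For a small fixed $\epsilon$, this is absorbed on the left. The remaining terms total at most $C_\epsilon A_nr_n^{2\nu-2}$. Hence, for all large $n$,

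$$A_n\ge cr_n^{1-D-2\nu}\ge c'n^\kappa. \tag{13}$$

Together with (11), this proves the claim about $A_n$. The claim about $\mathbb EU_n$ follows from (2), (13) and Fatou's lemma.

### D.4 Step 4: almost sure lower bound on $U_n$

The algorithm does not observe whether a query was unsafe, so a martingale law of large numbers does not apply directly. We use instead that a regular run eventually reveals the safe region.

Let $\mathcal L$ be the set of accumulation points of $(x_k)$, taken to be empty if the run stops. It is determined by $\mathcal F_\infty$. By lemma 7, $\mathcal L\subset\{h\ge0\}$ almost surely. On regular runs equality holds, by lemmas 9(a) and 8(b).

Fix $c>0$ and put $m_n=\lceil cn^\kappa\rceil$. Let $I_{k,n}$ indicate that $k\le n$ and that $k$ is among the first $m_n$ active queries. This indicator is $\mathcal F_{k-1}$-measurable. Define

$$H_n=\frac1{m_n}\sum_kI_{k,n},\qquad F_n=\frac1{m_n}\sum_kI_{k,n}\mathbf 1\{h(x_k)<0\},\qquad\tilde F_n=\frac1{m_n}\sum_kI_{k,n}\mathbf 1\{x_k\notin\mathcal L\}.$$

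All three lie in $[0,1]$, and $H_n$ and $\tilde F_n$ are $\mathcal F_\infty$-measurable. We have $F_n\le\tilde F_n$, with equality on regular runs.

Let $E$ be the event that the run is regular, $A_n\ge cn^\kappa$ for all large $n$, and $U_n/n^\kappa\to0$. On $E$ we have $H_n\to1$ and $\tilde F_n\to0$. With $\pi=\Pr(E\mid\mathcal F_\infty)$, bounded convergence gives

$$\mathbb E[\pi H_n]\to\Pr(E),\qquad\mathbb E[\pi F_n]\le\mathbb E[\mathbf 1_E\tilde F_n]\to0. \tag{14}$$

Let $\pi_j=\Pr(E\mid\mathcal F_j)$. An active query has risk exactly $\delta$, so the terms with $k>j$ contribute zero to $\mathbb E[\pi_j(F_n-\delta H_n)]$. Therefore

$$\big|\mathbb E[\pi(F_n-\delta H_n)]\big|\le\mathbb E|\pi-\pi_j|+j/m_n .$$

Let $n\to\infty$ and then $j\to\infty$. Since $\pi_j\to\pi$ in $L^1$, comparison with (14) gives $\delta\Pr(E)=0$.

Taking the union over rational $c>0$ and using (13), we conclude that $\limsup_nU_n/n^\kappa>0$ on almost every regular run. Finiteness follows from (11). ∎

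## E Proof of Theorem 3

The exponential bounds in (10) are summable. On almost every regular run we thus have

$$\sum_{k\le n}\delta_k(A_k-A_{k-1})\le R_n\le C+\sum_{k\le n}\delta_k(N_k-N_{k-1}).$$

By (11) and (13), both $A_k$ and $N_k$ lie between $c\sum_{j\le k}r_j-C$ and $C\sum_{j\le k}r_j$. Since $\delta_k$ is nonincreasing, summation by parts gives

$$c\sum_{k\le n}\delta_kr_k-C\le R_n\le C+C\sum_{k\le n}\delta_kr_k .$$

As $R_n\ge R_1>0$, the stated equivalence follows. If the series diverges and regular runs have positive probability, then $\mathbb EU_n=\mathbb ER_n\to\infty$.

Finally, $R_k$ is $\mathcal F_{k-1}$-measurable. For every $M$,

$$\mathbb E\sum_k\mathbf 1\{R_k\le M\}\mathbf 1\{h(x_k)<0\}=\mathbb E\sum_k\mathbf 1\{R_k\le M\}\rho_{k-1}(x_k)\le M .$$

So almost every run with bounded $R_n$ makes finitely many unsafe queries. ∎

## F Proof of Theorem 4

Fix a regular run on which (4) holds, and a ball $Q$ from (R2).

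**Step 1: variances.** For large $n$, we have $Q\subset S_k$ for all $k\in(n/2,n]$. Monotonicity of the variance and (3) give

$$\max_{x\in Q,\,p}\Sigma_n(x,p)\le n^{-1+o(1)}. \tag{15}$$

Let $J=\lceil3\log n/\log\log n\rceil$. The spectral measure of $f_p$ is a finite mixture of Gaussians. Integrating the Taylor remainder of $e^{i\omega\cdot x}$ shows that the degree-$J$ Taylor polynomial of $\phi_p$ has $C^1(\mathcal X)$ error at most $(C/J)^{J/2}\le1/n$.

By the Chebyshev and Markov inequalities, a polynomial of degree $J$ and its gradient are bounded on $\mathcal X$ by $C^J=n^{o(1)}$ times its maximum on $Q$. The same holds for Hilbert-valued polynomials, by pairing with unit vectors. Apply this to $V_n^{-1/2}$ times the Taylor polynomial and use (15). We obtain

$$v_k,\ w_k\le k^{-1+o(1)}.$$

In particular, $\sum_kv_kw_k<\infty$.

**Step 2: growth of $\Psi_n$.** Choose $p$ with $\phi_p\ne0$. Since $V_n^{-1}\succeq I-(V_n-I)$, every $x$ at distance $t$ from $\mathcal X$ satisfies

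$$\sigma_p^{-2}\Sigma_n(x,p)\ge\|\phi_p(x)\|^2-\sum_{i\le n}\langle\phi_p(x),\phi_{p_i}(x_i)\rangle^2\ge c-Cne^{-ct^2}.$$

Start in $Q$ and move a distance $C\sqrt{\log n}$ in direction $e$, with $C$ large. By (15) and the last display, $\log\Sigma_n(\cdot,p)$ increases by at least $(1-o(1))\log n$.

On the other hand, (7) gives $|\partial_e\log\Sigma_n(\cdot,p)|\le\sqrt{2\Psi_n}$ everywhere. Hence $\Psi_n\ge c\log n$.

**Step 3: counting.** By (4) and steps 1 and 2, $\sum_{k\text{ active}}k^{-1+\varepsilon}=\infty$ for every $\varepsilon>0$. This holds with positive probability, so

$$\sum_kk^{-1+\varepsilon}\,(\mathbb EU_k-\mathbb EU_{k-1})\ge\delta\,\mathbb E\sum_{k\text{ active}}k^{-1+\varepsilon}=\infty .$$

For $\varepsilon\in(0,1/2)$, summation by parts now rules out $\mathbb EU_n=O(n^{1-2\varepsilon})$. Together with (2), this proves the theorem. ∎

## G Proof of Lemma 5

Let $B(z,R)$ be a ball in the interior of $\mathcal X$ that is concentric with $Q$ and strictly larger. Let $E_0$ be the event that $h$ lies in a small $C^1$-neighbourhood of $R^2-|x-z|^2$. On $E_0$, condition (R1) holds, $\Omega$ is star-shaped and hence connected, and $h\ge m_0$ on $Q$ for a constant $m_0>0$.

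The reproducing kernel Hilbert space of the safety kernel is dense in $C^1(\mathcal X)$. The prior therefore has full support, and $\Pr(E_0)>0$. By lemma 7, there is an $M$, independent of the initial design, with $\Pr(E_0\cap\{Z\le M\})>0$. It suffices to show that $Q\subset S_k$ for every $k$ on this event.

Write $\bar s_n=\max_Qs_n$. The inclusion $Q\subset S_k$ holds whenever

$$M\bar s_{k-1}^{\,\theta}+\beta_k\bar s_{k-1}<m_0. \tag{16}$$

If $\delta_k$ is constant, (16) follows from $\bar s_{k-1}\le\bar s_0\le\epsilon$ for small $\epsilon$.

Now assume (M) with a general schedule. Suppose $n$ is large and $Q\subset S_k$ for all $k\le n$. By lemma 8(a), $Q$ is $r_n$-resolved at time $n$. Lemma 8(d) then gives $\bar s_n\le Cr_n^{1+\alpha}$.

Since $\beta_{n+1}\le n^{o(1)}$, (16) holds for $k=n+1$ once $n\ge n_1$, where $n_1$ does not depend on the initial design. Choose $\epsilon$ with $M\epsilon^\theta+\beta_{n_1}\epsilon<m_0$. Then (16) also holds for all $k\le n_1$, and induction completes the proof. ∎
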